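# Learning Dense Proportional Odds Networks from Residuals, Without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure learning for ordinal data often relies on conditional independence (CI) tests. This requires faithfulness, leaves many edges unoriented, and takes time exponential in the degree of the graph. We show that the proportional odds regressions behind residual-based CI tests can remove these limitations. Suppose that there are no hidden variables, and that every variable with parents has at least three levels and follows an additive proportional odds regression on them. Then, for *all* parameter values, the distribution determines the DAG, up to the choice of root within the trees of single-parent variables at its top.

Suppose further that the number of levels and the total edge strength at each variable are bounded, that conditional probabilities are bounded away from zero, and that every edge has strength at least β. Then residual tests recover a graph on d variables, up to the same ambiguity, from poly(1/β)·log d observations. The running time is polynomial in d and 1/β when the edge strengths are polynomially comparable, and quasi-polynomial otherwise. No variable ordering is needed, and the graph may be complete.

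## 1 Introduction

A dense causal graph implies few conditional independences. This is inconvenient, because ordinal data from questionnaires and clinical scales often have many dependent variables. Ankan and Textor (2023) observed that the PC algorithm with stratified CI tests returns nearly empty graphs on survey data. They proposed to test correlations between regression residuals instead, using proportional odds regression as their parametric model for ordinal variables. In their simulations, residual tests recovered dense graphs much more accurately.

This raises the question of whether dense ordinal networks can be learned with a guarantee. We would like a method that:

1. needs neither faithfulness nor a known variable ordering;
2. finds the directions of edges as well as their presence;
3. uses a number of observations polynomial in the degree; and
4. avoids searching through all parent sets.

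Better CI tests cannot deliver this. For illustration, let X be a fair random sign. Let Y and Z take the values −1, 0, 1 and follow proportional odds regressions with cutpoints ±1 and linear predictors X and Y − θX. The difference P(Z=1 | X=1) − P(Z=−1 | X=1) is positive at θ = 0 and negative at θ = 1. Where it vanishes, symmetry makes Z independent of X, so PC deletes a true edge even with perfect tests. And a complete DAG implies no CIs from which to orient its edges.

This paper uses the residuals to ask a different question: does a variable follow a proportional odds regression on *all* the other variables? A variable without children does. We prove that no other variable with at least three levels can, even approximately, apart from one harmless exception. This has two consequences for networks whose non-root variables have at least three levels.

- The DAG is identified for all parameter values, up to an ambiguity that we describe exactly (Theorem 1).
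- Under the boundedness conditions (A1)–(A3) below, it can be learned from a number of observations logarithmic in the number of variables and polynomial in the inverse of the smallest edge strength. The running time is quasi-polynomial, and polynomial if the edge strengths are comparable (Theorem 2).

## 2 Background & related work

We consider variables $X_1,\dots,X_d$, where $d\ge2$ and $X_v\in\{1,\dots,k_v\}$. We write $\hat{\mathbb E}$ for the mean over $n$ independent observations and $\sigma$ for the logistic function. The configuration $x$ with $x_v$ set to $i$ is $x^{v\to i}$. A *root* has no parents and a *sink* has no children.

Structure learning methods fall roughly into three groups. First, *constraint-based methods* such as PC (Spirtes et al. 2000) recover a Markov equivalence class under faithfulness. The quantitative form of this assumption is restrictive, especially in dense graphs (Uhler et al. 2013).

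Second, *score-based methods* optimize a penalized likelihood over graphs, which is NP-hard in general (Chickering et al. 2004).

Third, *restricted-model methods* use the form of the conditional distributions. The model example is the identifiability of linear non-Gaussian networks (Shimizu et al. 2006). We take the strategy of repeatedly removing a sink from work on additive noise models (Peters et al. 2014).

For ordinal data, the closest work is that of Ni and Mallick (2022). They proposed using ordinal regression to identify causal directions, proved identifiability for two variables and almost all parameters, and used score-based search for larger graphs. Mishra and Mitra (2026) orient the edges of a given bipartite skeleton between ordinal and exponential family variables. Gao and Aragam (2021) replace faithfulness with information-theoretic conditions on the joint distribution. We know of no earlier result for proportional odds networks that covers all graphs and all parameter values.

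Our algorithmic benchmark is the theory of Ising models, which can be learned efficiently when the total edge strength at each variable is bounded (Klivans and Meka 2017). Our regression step follows Wu et al. (2019). The additional difficulty in a DAG is that regressing a variable on all the others is usually misspecified. To detect this we use multicalibration (Hébert-Johnson et al. 2018), which Gollakota et al. (2023) connected to single-index models.

## 3 Method development

### 3.1 Conditional probability model

A *proportional odds regression* of $X_v$ on other variables (McCullagh 1980) has the form

$$P(X_v\le j\mid x)=\sigma(\alpha_{vj}-\eta_v(x)),\qquad \eta_v(x)=\sum_u\varphi_{vu}(x_u).$$

The cutpoints $\alpha_{vj}$ increase strictly in $j$. The scores $\varphi_{vu}$ are arbitrary functions with $\varphi_{vu}(1)=0$, as in dummy coding. The *strength* of a score is $|\varphi|=\max\varphi-\min\varphi$.

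A *proportional odds network* is a Bayesian network in which each variable follows such a regression on its parents, every edge has nonzero strength, and **every variable with a parent has at least three levels**. Roots can have any positive distribution, so they may be binary or nominal.

Identifiability needs nothing more. For finite samples we use the following conditions, with $W\ge1\ge\beta>0$.

- **(A1)** Each variable has at most $k$ levels, and each conditional probability in the network is at least $\rho>0$.
- **(A2)** The strengths of the edges meeting any one variable sum to at most $W$.
- **(A3)** Every edge has strength at least $\beta$.

For polynomial running time we add:

- **(A4)** Every edge has strength at most $W\beta^a$, for a fixed $a\in(0,1]$.

For example, any DAG of maximum degree $\Delta\le d-1$ with all strengths of order $1/\Delta$ satisfies (A2)–(A4), with $\beta$ of order $1/\Delta$. Positive constants $c,C$ may change from line to line. They depend only on $k,\rho,W$, and also on $a$ when (A4) is assumed.

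Let $\Theta$ be the convex set of regression parameters with $|\alpha_j|\le\log(1/\rho)$, cutpoint gaps at least $\rho$, and total strength at most $W$. Under (A1) and (A2), it contains every regression of the network.

### 3.2 Residual

Write $F_j(\eta)=\sigma(\alpha_j-\eta)$, with $F_0=0$ and $F_{k_v}=1$, and let $p_j=F_j-F_{j-1}$. Differentiation gives

$$\frac{d}{d\eta}\log p_j=F_{j-1}+F_j-1. \tag{1}$$

The right side is the ordinal residual of Li and Shepherd (2012), which Ankan and Textor use in their test. Its increments are

$$s_j(\eta):=\frac{d}{d\eta}\log\frac{p_{j+1}}{p_j}=p_j+p_{j+1}. \tag{2}$$

With at least three levels, the first increment $s_1=F_2$ strictly *decreases* in $\eta$, and the last strictly *increases*. This fact is the source of identifiability.

Call $v$ a *stem* if it is a root, has exactly one child, and is that child's only parent. Call $v$ *removable* if it is a sink or a stem.

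**Proposition 1.** *There are constants $c_1,c_2\in(0,1)$ for which the following holds under (A1)–(A3). Let $X_v$ have at least three levels, and let $q$ be its conditional distribution given all other variables. Let $\hat q$ be a regression in $\Theta$ on those variables, with scores $\psi_u$. If*

$$\mathbb E\|q-\hat q\|_1\le c_1\beta^2,$$

*then $v$ is removable, and its neighbours are exactly the $u$ with $|\psi_u|\ge c_2\beta$.*

*Proof.* Tabulate the local log odds ratios between $v$ (rows) and its last child (columns). By (2), shifting the child's linear predictor changes the magnitudes at the two ends of the first row in opposite directions. Shifting a linear predictor for $v$ changes them in the same direction. If both regressions hold, no third variable can shift either predictor. The details are in Appendix A.1. ∎

The *trunk* of a DAG is the set of variables $v$ such that $v$ and all its ancestors have at most one parent. It is a forest in which each tree points away from a root. We call $G'$ a *re-rooting* of $G$ if the two graphs have the same skeleton and trunk, and every variable outside the trunk has the same parents in both. Re-rootings are Markov equivalent. They also agree on all edges into a variable with two or more parents, and into every descendant of such a variable.

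**Proposition 2.** *Marginalizing out a removable variable $v$ leaves a proportional odds network with graph $G-v$, and preserves each of (A1)–(A4). Suppose we repeatedly remove such a variable, recording its current neighbours as its parents, until no edges remain. Then the recorded graph is a re-rooting of $G$.*

*Proof.* By induction; see Appendix A.2. ∎

### 3.3 Test statistic

We need to check the hypothesis of Proposition 1 without stratifying on the neighbours of $v$. Fix an even order $t$ and a tolerance $\tau$. A *monomial* is a product of at most $t$ indicators $\mathbb I(x_u=j)$, including the empty product.

Put $\rho_1=\rho e^{-W}$. Take $\tau\le\rho_1/2$ with $1/\tau$ an even integer, and let $H=\tau\mathbb Z\cap[\rho_1/2,\,1-\rho_1/2]$.

For each variable $w$, we first build an $H$-valued predictor $h_w$ of $\mathbb I(X_w=1)$ from the other variables. Start with $h_w=1/2$. Look for a function $g=m\cdot\mathbb I(h_w\le b)$, with $b\in H$ and $m$ a monomial not involving $w$, such that

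$$\big|\hat{\mathbb E}[(\mathbb I(X_w=1)-h_w)\,g]\big|>2\tau. \tag{3}$$

If there is one, add $\pm\tau g$ to $h_w$, using the sign of this mean, and truncate to the range of $H$. Repeat at most $\tau^{-2}$ times. This is the multicalibration procedure of Hébert-Johnson et al. (2018).

Next, fit a regression $\hat q$ of $X_v$ on the other variables by maximum likelihood over $\Theta$. Form the indicator residuals $r_i=\mathbb I(X_v=i)-\hat q_i$ and the statistic

$$Q_v=\max_{i,g}\big|\hat{\mathbb E}[r_i\,g]\big|. \tag{4}$$

Here $g$ is either $\log\hat q_i$ or a product $m(x)\,\mathbb I(h_w(x^{v\to1})\le b)$, where $w$ is any variable, $b\in H$, and $m$ is a monomial not involving $v$. We say that $v$ *passes* if $Q_v\le2\tau$.

**Proposition 3.** *Under (A1)–(A3), we can choose $t\le C\log(2/\beta)$ and $\tau\ge(\beta/2)^C$ with the following property. If the population versions of all means in (3) and (4) are at most $3\tau$ in absolute value, then $\mathbb E\|q-\hat q\|_1\le c_1\beta^2$. If (A4) also holds, we can choose $t\le C$.*

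*Proof.* The divergence between $q$ and $\hat q$ can be written in terms of correlations between the residuals and the log-probabilities of the network. Polynomials of logarithmic degree approximate those log-probabilities. Under (A4), $h_w$ locates $\eta_w$ closely enough that a Taylor expansion of constant degree suffices. See Appendix A.3. ∎

### 3.4 Relationship to binary logistic networks

With two levels, the increment (2) is constant, and identifiability fails. Consider any positive distribution on $\{-1,1\}^3$ that is invariant under a global sign change. In each ordering, the conditional log odds are odd functions of at most two signs, and hence linear. The distribution is therefore a logistic network in all six orderings.

In particular, a logistic collider $X\to Z\leftarrow Y$ with zero intercepts has a second representation in which $X$ and $Y$ are adjacent. So the three-level requirement cannot be dropped, even for the skeleton.

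## 4 Applications

### 4.1 Model testing

**Theorem 1.** *If two proportional odds networks have the same distribution, their graphs are re-rootings of each other. Every variable outside the trunk has the same cutpoints and scores in both.*

*Conversely, a re-rooting is the graph of a proportional odds network with the same distribution if and only if each reversed edge $u\to w$, in its new direction, has $k_w\ge3$ and $X_w$ following a proportional odds regression on $X_u$.*

*Proof.* Let the graphs be $G$ and $G'$. Choose $k,\rho,W,\beta$ so that both networks satisfy (A1)–(A3).

If some variable has at least three levels, following edges from it leads to a sink $v$ of $G'$ with at least three levels. Given all other variables, $X_v$ follows exactly its regression in $G'$. By Proposition 1, $v$ is removable in $G$, and its neighbours there are its parents in $G'$.

Remove $v$ from both networks and repeat. When only binary variables remain, neither graph has edges. Proposition 2 now shows that $G'$ is a re-rooting of $G$. Equal parent sets give equal conditional distributions, and these determine the cutpoints and scores.

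For the converse, the distribution factorizes over any re-rooting, by Markov equivalence. The only new factors are the marginals of the new roots, which are unrestricted, and the conditionals along the reversed edges. ∎

A hand-built DAG whose non-root variables have at least three levels can thus be refuted even if it implies no CIs. If the data come from a proportional odds network, the proposed DAG's regressions can reproduce the distribution only if it contains a re-rooting of the true graph.

The remaining ambiguity does occur. In the joint distribution

$$\frac1{45}\begin{pmatrix}16&2&2\\2&1&2\\2&2&16\end{pmatrix},$$

the rows have cumulative odds $(4,9)$, $(2/3,3/2)$ and $(1/9,1/4)$. The ratio is $9/4$ in every row, so the column variable follows a proportional odds regression on the row variable. By symmetry, the reverse also holds.

### 4.2 Structure learning

Let $U$ initially contain all variables. While $U$ contains a variable with at least three levels:

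1. Compute $Q_v$ for every such $v\in U$, using only the variables in $U$.
2. Choose any $v$ that passes, and report failure if there is none.
3. Record as its parents the $u\in U$ whose fitted scores have $|\psi_u|\ge c_2\beta$, and remove $v$ from $U$.

The remaining binary variables receive no parents. The same sample is used throughout.

**Theorem 2.** *Let the data come from a proportional odds network satisfying (A1)–(A3), with $k,\rho,W,\beta$ known. Let $0<\delta\le1/2$ and*

$$n\ge(2/\beta)^C\log(d/\delta).$$

*With probability at least $1-\delta$, the algorithm returns a re-rooting of the true graph. Its running time is $d^{\,C\log(2/\beta)}n^C$. If (A4) also holds for a known $a$, the running time is $(dn)^C$.*

*Proof.* We show that all sample means in the algorithm are uniformly accurate. Sinks then pass, and Propositions 1 and 3 show that every passing variable is removable. See Appendix A.4. ∎

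This sample size is necessary apart from the exponent of $\beta$. A network with a single edge of strength $\beta$ is at Kullback–Leibler divergence $O(\beta^2)$ from an empty network. By Fano's inequality, locating that edge takes order $\beta^{-2}\log d$ observations.

## 5 Conclusion

Proportional odds networks whose non-root variables have at least three levels are identified up to re-rooting, whatever their parameters. Under (A1)–(A4), residual tests learn them in polynomial time at any density, including cases where PC fails with perfect CI tests.

Several limits remain. The results require the logistic link, additive predictors and no hidden variables, and they cover binary and nominal variables only as roots. Without (A4) we have proved only quasi-polynomial running time. The exponents in Theorem 2 are large, and we have not evaluated the algorithm empirically.

## Appendix A. Proofs

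We first record three facts used throughout.

**Bounds on regressions.** Every linear predictor in $\Theta$ lies in $[-W,W]$. There is a constant $c_0\in(0,1)$ such that, on this interval and for all cutpoints in $\Theta$, we have $p_j\ge c_0$ for all $j$, and $F_j(1-F_j)\ge c_0$ for $1\le j<k_v$. Hence $c_0\le s_j\le1$. With at least three levels,

$$s_1'\le-c_0,\qquad s_{k_v-1}'\ge c_0. \tag{5}$$

**Bounds on conditionals.** Write $P_w(x)$ for the factor $P(x_w\mid x_{\mathrm{pa}(w)})$. The conditional distribution of $X_v$ given all other variables satisfies

$$q_i(x)\ \propto\prod_{w\in\{v\}\cup\mathrm{ch}(v)}P_w(x^{v\to i}). \tag{6}$$

The derivative (1) lies in $[-1,1]$. By (A2), changing $i$ therefore changes the product over the children by a factor of at most $e^W$. So $q_i\ge\rho_1$. Averaging gives the same bound conditionally on any subset of the other variables.

**Form of the log-probabilities.** With $\alpha_0=-\infty$ and $\alpha_{k_v}=\infty$,

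$$-\log p_j=\log(1+e^{\eta-\alpha_j})+\log(1+e^{\alpha_{j-1}-\eta})-\log(1-e^{\alpha_{j-1}-\alpha_j}). \tag{7}$$

This is convex in the parameters, and analytic in $\eta$ for $|\mathrm{Im}\,\eta|\le\pi/2$.

### A.1 Proof for Proposition 1

For $u\ne v$ and fixed values of the other variables, define

$$L^u_{ij}=\log\frac{q_{i+1}(x^{u\to j+1})\,q_i(x^{u\to j})}{q_i(x^{u\to j+1})\,q_{i+1}(x^{u\to j})}.$$

Define $\hat L^u_{ij}$ in the same way from $\hat q$. Only factors containing both $x_u$ and $x_v$ contribute to $L^u_{ij}$. By (2),

$$c_0\,|\psi_u(j+1)-\psi_u(j)|\ \le\ |\hat L^u_{ij}|\ \le\ |\psi_u(j+1)-\psi_u(j)|. \tag{8}$$

**Step 1: a configuration with small error.** Since $q$ and $\hat q$ are bounded below,

$$\mathbb E\max_i|\log q_i-\log\hat q_i|\le Cc_1\beta^2.$$

Let $S$ be a set of one or two variables other than $v$. Given the variables outside $S\cup\{v\}$, each value of $X_S$ has probability at least $\rho_1^2$. The bound therefore still holds, with a larger constant, if we also maximize over $x_S$ inside the expectation. Hence there is a configuration outside $S\cup\{v\}$ at which

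$$|L^u_{ij}-\hat L^u_{ij}|\le\epsilon:=Cc_1\beta^2\quad\text{for all }u\in S,\text{ all }i,j,\text{ and all }x_S. \tag{9}$$

Set $c_2=c_0/(2k)$. Below we take $c_1$ small enough in terms of the other constants.

**Step 2: neighbours without a common child.** Suppose that $u$ is adjacent to $v$ and shares no child with it. Exactly one factor contains both variables. The score of their edge has an increment of size at least $\beta/k$, so (2) gives $|L^u_{ij}|\ge c_0\beta/k$ for some $i,j$. By (8) and (9),

$$|\psi_u|\ge c_0\beta/k-\epsilon\ge c_2\beta. \tag{10}$$

If $v$ is a sink, this covers all its parents. Every other $u$ has $L^u=0$, so $|\psi_u|\le k\epsilon/c_0<c_2\beta$. This proves the proposition for sinks.

**Step 3: the last child.** Now let $w$ be the last child of $v$ in a topological order. It shares no child with $v$, so (10) holds for $w$.

Fix $u\notin\{v,w\}$, and take the configuration from Step 1 for $S=\{u,w\}$. Write the linear predictor of $w$ as $\varphi_{wv}(x_v)+\xi$, and that of $\hat q$ as $\psi_w(x_w)+\zeta$. Let $s_j$ and $\hat s_i$ be their increments (2). Then

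$$L^w_{ij}=A_{ij}(\xi):=\int_{\varphi_{wv}(i)}^{\varphi_{wv}(i+1)}s_j(\xi+y)\,dy,$$

$$\hat L^w_{ij}=B_{ij}(\zeta):=\int_{\psi_w(j)}^{\psi_w(j+1)}\hat s_i(\zeta+y)\,dy.$$

Some row $i$ has $|A_{ij}|\ge c_0\beta/k$ for every $j$. By (8) and (9), *every* increment of $\psi_w$ then has size at least $c_2\beta$. Using (8) and (9) again gives $|B_{ij}|\ge c_0c_2\beta$ and $|A_{ij}|\ge c_0c_2\beta/2$ for all $i,j$. Thus, at every value of $x_u$,

$$\big|\log|A_{ij}(\xi)|-\log|B_{ij}(\zeta)|\big|\le C\epsilon/\beta. \tag{11}$$

Both $v$ and $w$ have at least three levels, so (5) applies to both regressions. With $\ell=k_w-1$, it gives

$$(\log|A_{11}|)'\le-c_0,\qquad(\log|A_{1\ell}|)'\ge c_0,\qquad(\log|B_{1j}|)'\le-c_0\ \text{ for all }j.$$

Two values of $x_u$ give two pairs $(\xi,\zeta)$ and $(\xi',\zeta')$, which we label so that $\zeta'\ge\zeta$. Choose $j=\ell$ if $\xi'\ge\xi$, and $j=1$ otherwise. From the first pair to the second, $\log|A_{1j}|$ rises by at least $c_0|\xi'-\xi|$, while $\log|B_{1j}|$ falls by at least $c_0(\zeta'-\zeta)$. By (11),

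$$|\xi'-\xi|+|\zeta'-\zeta|\le C\epsilon/\beta<c_2\beta.$$

The two values of $x_u$ were arbitrary, so $|\varphi_{wu}|<\beta$ and $|\psi_u|<c_2\beta$. This holds for every $u\notin\{v,w\}$. By (A3), $v$ is the only parent of $w$.

**Step 4: no other neighbour.** Suppose that $v$ has another neighbour. Let $u$ be its last child other than $w$ or, if there is none, a parent. A common child of $u$ and $v$ could only be $w$, which has no second parent. So (10) applies to $u$, contradicting Step 3.

Therefore $v$ is a stem, and $w$ is the only variable whose fitted strength is at least $c_2\beta$. ∎

### A.2 Proof for Proposition 2

Marginalizing a sink deletes its factor. Marginalizing a stem replaces its factor and that of its child $w$ by the marginal of $X_w$. This marginal is an average of the old conditionals, so its entries are at least $\rho$. No other factor changes, which proves the first claim.

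For the second claim, let $v$ be the first variable removed and $\hat G$ the recorded graph. By induction, $\hat G-v$ is a re-rooting of $G-v$. Since $v$ has the same neighbours in $G$ and $\hat G$, the skeletons agree.

If $v$ is a sink of $G$, it is a sink with the same parents in both graphs. In each graph, it belongs to the trunk exactly when it has no parent or has a single parent that lies in the trunk. So the trunks agree.

If $v$ is a stem with child $w$, the trunk of $G$ is that of $G-v$ together with $v$. Since $w$ is a root of $G-v$, it lies in the common trunk of $G-v$ and $\hat G-v$. In $\hat G$, the variable $v$ is a sink whose only parent is $w$, so it joins the trunk there too. No parent set outside the trunk changes. ∎

### A.3 Proof for Proposition 3

Let

$$J=\mathbb E\sum_i(q_i-\hat q_i)(\log q_i-\log\hat q_i).$$

Pinsker's inequality gives $(\mathbb E\|q-\hat q\|_1)^2\le J$, so it suffices to show $J\le c_1^2\beta^4$.

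Since $\sum_i(q_i-\hat q_i)=0$, the normalizing constant in (6) drops out, and

$$J=\sum_{w\in\{v\}\cup\mathrm{ch}(v)}\sum_i\mathbb E\big[r_i\log P_w(X^{v\to i})\big]-\sum_i\mathbb E[r_i\log\hat q_i]. \tag{12}$$

The last sum is at most $3k\tau$ in absolute value. There are at most $1+W/\beta$ values of $w$.

Say that a function has *size* at most $M$ if it is a linear combination of test functions whose absolute coefficients sum to at most $M$. Its mean product with the corresponding residual is then at most $3\tau M$ in absolute value. Taking $b=\max H$ shows that the permitted monomials are themselves test functions. For $l\le t$, the $l$-th power of a linear predictor is a combination of monomials with coefficient sum at most $(kW)^l$.

For a child $w$ we have

$$\log P_w(x^{v\to i})=\sum_j\mathbb I(x_w=j)\,f_{wj}\big(\eta_w(x^{v\to i})\big), \tag{13}$$

where $f_{wj}=\log p_j$ is given by (7). For $w=v$, the corresponding expression is $f_{vi}(\eta_v)$.

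**The general case.** Bernstein's theorem states that a function analytic and bounded inside an ellipse with foci $\pm W$ has polynomial approximations on $[-W,W]$ whose error decays geometrically in the degree. The constants depend only on the ellipse and the bound (Trefethen 2013, Theorem 8.2).

So $f_{wj}$ is within $Ce^{-ct}$ of a polynomial of degree less than $t$. That polynomial is bounded on $[-W,W]$, and expanding it in Chebyshev polynomials shows that its absolute coefficients sum to at most $C^t$.

Hence (13) is uniformly within $Ce^{-ct}$ of a function of size at most $C^t$. By (12),

$$J\le\frac C\beta\,\big(e^{-ct}+C^t\tau\big).$$

This is at most $c_1^2\beta^4$ for a suitable $t\le C\log(2/\beta)$ and $\tau\ge(\beta/2)^C$.

**The case (A4).** Put $\gamma=W\beta^a$ and $t=2\lceil6/a\rceil$. Fix $w$ and define

$$\pi=\sigma(\alpha_{w1}-\eta_w),\qquad\pi^*=P(X_w=1\mid\text{all other variables}),$$

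$$D=\operatorname{logit}\pi-\operatorname{logit}h_w=\alpha_{w1}-\eta_w-\operatorname{logit}h_w.$$

*Step 1: the children of $w$ barely change its conditional distribution.* Let

$$T_j=\sum_{u\in\mathrm{ch}(w)}\big[\log P_u(X^{w\to j})-\log P_u(X)\big].$$

We have $|T_j|\le W$, so (6) gives $|\pi^*-\pi|\le C\max_j|T_j|$.

Let $R_u$ be the residual (1) of $X_u$ under its true regression. The second derivative of $\log p_j$ is bounded, so Taylor's theorem gives

$$T_j=\sum_u\big(\varphi_{uw}(j)-\varphi_{uw}(X_w)\big)R_u+O\Big(\sum_u|\varphi_{uw}|^2\Big).$$

In topological order, the terms of the first sum are martingale differences bounded by $|\varphi_{uw}|$. Also $\sum_u|\varphi_{uw}|^2\le W\gamma$. Azuma's inequality therefore yields

$$\|\pi^*-\pi\|_{L^t}\le C\sqrt\gamma. \tag{14}$$

*Step 2: $h_w$ locates the linear predictor.* By summation by parts, any function of $h_w$ is a combination of the indicators $\mathbb I(h_w\le b)$. The absolute coefficients sum to at most the function's supremum norm plus its total variation.

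Now $D^{t-1}$ is a polynomial in $\eta_w$ whose coefficients are bounded functions of $h_w$ with bounded derivatives. It thus has size at most $C$ with respect to the test functions in (3), so

$$\big|\mathbb E[(\pi^*-h_w)D^{t-1}]\big|\le C\tau.$$

Since $t$ is even, and $\pi$ and $h_w$ are bounded away from 0 and 1, we have $(\pi-h_w)D^{t-1}\ge cD^t$. By (14) and Hölder's inequality,

$$c\,\mathbb E D^t\le C\tau+C\sqrt\gamma\,(\mathbb E D^t)^{(t-1)/t}.$$

Young's inequality gives $\mathbb E D^t\le C(\tau+\gamma^{t/2})$. The event $X_v=1$ has conditional probability at least $\rho_1$, so also

$$\mathbb E\,D(X^{v\to1})^t\le C(\tau+\gamma^{t/2}). \tag{15}$$

*Step 3: a local expansion.* Let $\xi=\eta_w(x^{v\to1})$ and $\hat\xi=\alpha_{w1}-\operatorname{logit}h_w(x^{v\to1})$. Then $\hat\xi-\xi=D(x^{v\to1})$.

In (13), replace $f_{wj}(\varphi_{wv}(i)+\xi)$ by its Taylor polynomial of degree $t-1$ about $\xi=\hat\xi$. Treat $w=v$ in the same way, with $\varphi_{vv}=0$. The error is at most $C|\hat\xi-\xi|^t$.

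The Taylor polynomial is a polynomial in $\xi$ whose coefficients are bounded functions of $h_w(x^{v\to1})$ with bounded derivatives. Even after multiplication by $\mathbb I(x_w=j)$, it has size at most $C$ with respect to the test functions in (4). By (12) and (15),

$$J\le\frac C\beta\,\big(\tau+\gamma^{t/2}\big).$$

Take $\tau$ of order $\beta^6$. Then $J\le C\beta^5$, which is at most $c_1^2\beta^4$ whenever $\beta$ is below a constant $\beta_0$. For $\beta\ge\beta_0$, the general case already gives $t\le C$. ∎

### A.4 Proof for Theorem 2

Choose $t$ and $\tau$ as in Proposition 3.

**Uniform accuracy.** Each predictor $h_w$ is described by at most $\tau^{-2}$ triples of a monomial, a threshold and a sign. Consider all predictors and all test functions other than $\log\hat q_i$ that could arise, for any $U$ and any data. The logarithm of their number is at most $Ct\tau^{-2}\log(d/\tau)$.

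Fix $v$, $i$ and such a test function $g$. The quantities $r_ig$, $r_i\log\hat q_i$ and the log-likelihood are bounded Lipschitz functions of the vector $(\alpha_j-\eta(x))_j$. Each entry of this vector is linear in at most $dk+1$ indicators, with absolute coefficient sum at most $C$. The Rademacher complexity of each entry over $\Theta$ is therefore at most $C\sqrt{(\log d)/n}$.

By the vector contraction inequality (Maurer 2016), composing with $L$-Lipschitz functions gives complexity at most $\sqrt2L$ times the sum of the entries' complexities. We then apply symmetrization, McDiarmid's inequality and a union bound. The means in (3) need only Hoeffding's inequality and a union bound.

It follows that if $n\ge Ct\tau^{-4}\log(d/(\tau\delta))$, then with probability at least $1-\delta$:

1. every possible mean in (3) and (4) is within $\tau$ of its expectation, uniformly over $\Theta$; and
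2. every mean log-likelihood is within $c_3\tau^2$ of its expectation, uniformly over $\Theta$, where $c_3$ is a small constant of our choice.

Regressions on $U$ are regressions on all variables with some scores equal to zero, so this event covers every $U$. The sample size in the theorem is large enough. We work on this event.

**Correctness.** Assume inductively that only removable variables have been removed. By Proposition 2, the variables in $U$ form a network satisfying the same conditions.

First consider an update of $h_w$. The corresponding population mean has the same sign as the sample mean and exceeds $\tau$ in absolute value. So the update lowers $\mathbb E(\pi^*-h_w)^2$ by at least $2\tau^2-\tau^2=\tau^2$. Truncation cannot increase this quantity, because $\pi^*\in[\rho_1,1-\rho_1]$. It starts at no more than $1/4$, so the procedure stops before its iteration limit. At that point all population means in (3) are at most $3\tau$ in absolute value.

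Next, if $U$ contains a variable with at least three levels, it contains a sink $v$ with at least three levels. Its conditional distribution $q$ belongs to $\Theta$. If we maximize the mean log-likelihood to accuracy $c_3\tau^2$, then

$$\mathbb E\,\mathrm{KL}(q\,\|\,\hat q)\le3c_3\tau^2.$$

The test functions are bounded. For small $c_3$, Pinsker's inequality therefore bounds all population means in (4) by $\tau$. So $Q_v\le2\tau$, and some variable passes.

Finally, any passing variable has population means at most $3\tau$ in absolute value. By Propositions 3 and 1, it is removable, and the algorithm records exactly its current neighbours. This completes the induction. The binary variables left at the end have no edges between them, so Proposition 2 shows that the output is a re-rooting of the true graph.

**Running time.** There are at most $d^2$ regressions, each a convex program by (7). There are also at most $d^2$ predictors and $d^2$ statistics. Each requires at most $\tau^{-2}$ scans of at most $d\tau^{-1}(dk+1)^t$ test functions, apart from constant factors. Since $k^t$ and $1/\tau$ are polynomial in $n$, the total time is $d^{\,t}(dn)^C$. The two bounds on $t$ in Proposition 3 give the two stated running times. ∎
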